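# Power and Limits of Potential-Based Advice for Stochastic Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how hard it is to optimize a stochastic policy when only a few states are indistinguishable, and how much potential-based advice can help. The answer depends on one integer $D$, which equals $1$ for a single indistinguishable pair. We prove that the optimization landscape is universal: an environment of polynomial size reproduces any efficiently computable smooth function of $D$ variables and its gradient, up to scale and an exponentially small relative error. We give an algorithm that turns advice of accuracy $\eta$ into a globally $\epsilon$-optimal policy in time that scales as $(\eta/\epsilon)^{D/2}$. This exponent is optimal under the Strong Exponential Time Hypothesis. Finally, stationary policies, which actor-critic methods seek, can be computed in polynomial time if $D\le1$ and are CLS-hard to compute if $D\ge2$. The results cover every pattern of indistinguishable states.

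## I. Introduction

A reinforcement learning agent can often be guided by prior knowledge about its task. Potential-based reward shaping (PBRS) [2] and potential-based advice (PBA) [3] express this knowledge as an additional reward. When some states are indistinguishable, the best memoryless policy may have to randomize [4].

The authors of [1] brought PBRS and PBA to this setting. They proposed an actor-critic algorithm, AC-PBA, and bounded the policy gradient at its limit points by the error of the critic. They also argued informally that an optimal stochastic policy is difficult to recover from the advised problem. Their gridworld has exactly two indistinguishable states.

This leaves three questions. Do so few indistinguishable states change the nature of policy optimization? How much time does good advice save? Can a stationary point be reached efficiently? We answer all three in terms of the number $D$ of dimensions in which the agent may need to randomize. Our contributions are:

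- We give an algorithm, **Grid-PBA**, that finds a globally $\epsilon$-optimal stochastic policy from $\eta$-accurate advice by solving about $(\eta/\epsilon)^{D/2}$ ordinary Markov decision processes (MDPs).
- We prove that $D$ indistinguishable pairs, or any other pattern with the same $D$, can reproduce an arbitrary smooth optimization problem in $D$ variables. This is our main result.
- We show that the exponent $D/2$ is optimal, and that the recovery problem raised in [1] is NP-hard.
- We show that computing a stationary policy changes from polynomial to CLS-hard exactly at $D=2$.

Section II reviews earlier work and Section III fixes notation. Section IV presents the algorithm, Section V the universality theorem, and Section VI the complexity results. Section VII gives an unconditional lower bound for ascent methods, and Section VIII concludes.

## II. Related Work

Optimizing a memoryless policy was shown to be NP-hard for deterministic policies in [5] and for stochastic policies in [6]. Completeness for the existential theory of the reals was studied in [7], which also gave an NP upper bound for a fixed number of parameters. First-order solutions under imperfect recall were shown to be CLS-hard in [8]. These hardness proofs use a number of indistinguishable states that grows with the input. In comparison, we fix this number, and three such states already give CLS-hardness.

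Global convergence of policy gradient with visible states was analyzed in [9], [10]. A spurious local optimum caused by aliasing appears in [10]. An exponential lower bound for softmax policy gradient, specific to that algorithm, was proved in [11].

We use several known ideas. The bound on the support of an optimal policy is from [12], and improving a stochastic controller by linear programming is from [13]. Grids of width $\sqrt\epsilon$ were used for indefinite quadratic programs in [14]. Subtracting a parabola from a convex piecewise linear function underlies [15]. The doubling idea in Proposition 2 is not ours: related constructions appear in [16], [17] and in work on input-convex networks. Evaluation of circuits by MDPs is from [18], encoding by residues is from [19], and our quadratic gadget is the absent-minded driver of [20]. The new step is to combine these so that the environment reproduces a prescribed gradient everywhere.

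## III. Preliminaries

### A. Environments with Indistinguishable States

An environment is a finite MDP $M=(S,A,\mathbb T,\rho_0,R,\gamma)$ together with a partition of $S$ into classes. The data are rational, $|A|\ge2$, $|R|\le1$, and $0<\gamma<1$. Put $H=1/(1-\gamma)$.

A state that is alone in its class is *visible*. The other classes are *aliased*. The *pattern* consists of $|A|$ and the sizes $k_o$ of the aliased classes $o$. It does not restrict the number of visible states. Define
$$d_o=\min(k_o,|A|)-1,\qquad D=\sum_o d_o .$$

A policy assigns an action distribution to each class. We write $\pi=(x,\sigma)$, where $x$ is the aliased part and $\sigma$ the visible part. Let $J(\pi)$ be the expected discounted reward, and let $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ be the usual functions of the true state. Fixing $x$ leaves an ordinary MDP, so linear programming gives a $\sigma_x$ that is optimal from every state. The *landscape* is $J^*(x)=J(x,\sigma_x)$.

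With $d^\pi(s)=\sum_t\gamma^t\,\mathbb P(s_t=s)$, we have the standard identities [9]
$$J(\pi')-J(\pi)=\sum_{s,a}d^{\pi'}(s)\pi'(a|s)A^\pi(s,a),\tag{1}$$
$$\langle\nabla J(\pi),\pi'-\pi\rangle=\sum_{s,a}d^{\pi}(s)\pi'(a|s)A^\pi(s,a).\tag{2}$$
Equation (1) also holds if $\pi'$ sees the true state.

A policy $\pi$ is *$\epsilon$-stationary* if (2) is at most $\epsilon$ for every policy $\pi'$. To *mix with weight $\beta$* is to replace $\rho_0$ by $(1-\beta)\rho_0+\beta/|S|$. This changes (2) by at most $4\beta H^2$.

### B. PBRS and PBA

PBRS adds $\gamma\phi(s_{t+1})-\phi(s_t)$ to the reward, which changes $J$ by a constant. Look-ahead PBA adds $\gamma\phi(s_{t+1},a_{t+1})-\phi(s_t,a_t)$. By telescoping, the advised problem $M'$ satisfies
$$J_{M'}(\pi)=J(\pi)-\mathbb E_\pi[\phi(s_0,a_0)].\tag{3}$$

### C. Complexity

Algorithms are given the model, and all numbers, including $\epsilon$, are written in binary. Constants in $O(\cdot)$ and degrees of polynomials may depend on $D$. For vectors, $|\cdot|$ is the Euclidean norm.

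The Strong Exponential Time Hypothesis (SETH) [22] states that there is no $c>0$ such that, for every $k$, $k$-SAT on $m$ variables is solvable in time $O(2^{(1-c)m})$.

A point $y\in[0,1]^2$ is an *$\epsilon$-KKT point* of $g$ if, for each $j$, we have $\partial_jg(y)\le\epsilon$ unless $y_j=1$, and $\partial_jg(y)\ge-\epsilon$ unless $y_j=0$. We use the following result.

**Fact 1** ([21], Theorem 4.1). *Finding an $\epsilon$-KKT point is hard for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The input consists of $\epsilon$, a number $L$, and arithmetic circuits for $g$ and $\nabla g$ that can be evaluated in polynomial time. Both functions are promised to be $L$-Lipschitz.*

It suffices to find $y$ with $\langle\nabla g(y),y'-y\rangle\le\zeta^2$ for all $y'$ in the square. Each coordinate with $|\partial_jg(y)|>\zeta$ is then within $\zeta$ of the side to which the derivative points. Moving these coordinates to those sides gives a $(1+2L)\zeta$-KKT point.

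## IV. PBA for Finding Optimal Stochastic Policies

In this section, we show that advice confines the search to a polytope on which $J$ has small curvature.

Call an optimal policy $\pi^*$ *undominated* if $V^\pi\ge V^{\pi^*}$ implies $V^\pi=V^{\pi^*}$. Maximizing $\sum_sV^\pi(s)$ over the optimal policies gives such a policy.

**Definition 1 (Accuracy).** Advice $\phi$ is *$\eta$-accurate* if $\|\phi-Q^{\pi^*}\|_\infty\le\eta$ for some undominated optimal policy $\pi^*$.

The advice $\phi=0$ is always $H$-accurate. Let $\phi_x(s)=\max_a\phi(s,a)$ at visible states and $\phi_x(s)=\sum_ax(a|o)\phi(s,a)$ at states of an aliased class $o$. Define
$$e_x(s,a)=R(s,a)+\gamma\sum_{s'}\mathbb T(s,a,s')\phi_x(s')-\phi(s,a),$$
which is affine in $x$.

> **Algorithm Grid-PBA**
>
> **Input:** $M$, $\phi$, $\eta$, $\epsilon$.
>
> 1. Set $N=1+\lceil4(D+1)\sqrt{\eta H^3/\epsilon}\,\rceil$.
> 2. For each choice of $d_o+1$ actions at every aliased class, form the polytope $\mathcal K$ of all $x$ supported on these actions with $\|e_x\|_\infty\le2\eta$.
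> 3. For each $(D+1)$-tuple of vertices of each $\mathcal K$, and each convex combination $x$ of the tuple with weights in $\frac1N\mathbb Z$, compute $\sigma_x$.
> 4. Return the best policy $(x,\sigma_x)$ found.

**Theorem 1.** *If $\phi$ is $\eta$-accurate, Grid-PBA returns an $\epsilon$-optimal policy. For fixed $D$, its running time is $(1+\eta/\epsilon)^{D/2}$ times a polynomial in $H$ and the input length.*

*Proof.* There are at most $|A|^{2D}$ choices of actions. Each $\mathcal K$ has dimension at most $D$, so its vertices can be listed in polynomial time. Each tuple gives at most $(N+1)^D$ points. This proves the time bound.

Write $Q^*,V^*$ for the value functions of $\pi^*$. In a class with states $s_1,\dots,s_k$, maximize $\langle p,Q^*(s_k,\cdot)\rangle$ over action distributions $p$, subject to $\langle p,Q^*(s_i,\cdot)\rangle=V^*(s_i)$ for $i<k$. The distribution used by $\pi^*$ is feasible, and an optimal vertex uses at most $k$ actions.

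Doing this in every class, including the visible ones, gives a policy $(x^\circ,\sigma^\circ)$ with value function at least $V^*$. Since $\pi^*$ is undominated, its value function equals $V^*$. Moreover, $\sigma^\circ$ is greedy for $Q^*$. Thus $\|\phi_{x^\circ}-V^*\|_\infty\le\eta$, and $x^\circ$ lies in one of the polytopes $\mathcal K$.

For the policy $(x,\sigma^\circ)$, let $p_x$ be the initial state-action distribution, $P_x$ the state-action transition matrix, and $\tilde r_x$ the expected advised reward. All three are affine in $x$. By (3),
$$J(x,\sigma^\circ)=p_x^\top\phi+p_x^\top(I-\gamma P_x)^{-1}\tilde r_x .\tag{4}$$
At visible states, $\phi(s,\sigma^\circ(s))$ is within $2\eta$ of $\max_a\phi(s,a)$. Hence $\|\tilde r_x\|_\infty\le4\eta$ on $\mathcal K$.

Write $x^\circ=\sum_{i=0}^D\theta_iv_i$ as a convex combination of vertices. Split $[0,1)$ into intervals of lengths $\theta_i$. Let $N\hat\theta_i$ count the points in the $i$-th interval of a uniformly shifted grid of spacing $1/N$. Then $\hat x=\sum_i\hat\theta_iv_i$ is tried by the algorithm, $\mathbb E\hat x=x^\circ$, and $\|\hat\theta-\theta\|_1\le m:=(D+1)/N$.

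Parametrize the segment from $x^\circ$ to $\hat x$ by $[0,1]$. Along it,
$$\|\dot p\|_1\le m,\qquad\|\dot P\|_\infty\le m,\qquad\|\dot{\tilde r}\|_\infty\le4\eta m .$$
The inverse in (4) and its first two derivatives have norms at most $H$, $H^2m$ and $2H^3m^2$. The second derivative of (4) is therefore bounded in absolute value by
$$4\eta m^2(2H^3+4H^2+2H)\le32\eta H^3m^2 .$$
The first-order Taylor term at $x^\circ$ has mean zero. Therefore
$$\mathbb EJ^*(\hat x)\ge J(\pi^*)-16\eta H^3m^2\ge J(\pi^*)-\epsilon.\qquad\blacksquare$$

**Remark 1.** If $\eta=0$, the proof gives an exactly optimal policy in polynomial time. If $\eta$ is unknown, one can try $\epsilon,2\epsilon,4\epsilon,\dots$ and keep the best policy found so far.

## V. Landscapes of Stochastic Policy Optimization

Fix a pattern with $D\ge1$, and let $A=\{0,\dots,|A|-1\}$. Number the pairs $(o,a)$ with $1\le a\le d_o$ by $j=1,\dots,D$. Let $a_j$ be the action of pair $j$, and let $I_o$ be the set of indices of class $o$.

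In the environments below, the aliased part of a policy matters only through the numbers $x_j=\pi(a_j|o)$. We therefore identify it with a point of
$$X=\Big\{x\in[0,1]^D:\ \sum_{j\in I_o}x_j\le1\ \text{ for all }o\Big\}.$$

### A. Value networks

For $y\in[-1,2]^D$, define the affine function
$$q_y(x)=2\langle x,y\rangle-|y|^2=|x|^2-|x-y|^2 .$$

**Definition 2 (Value network).** A *value network* is an acyclic circuit with rational data whose leaves are functions $q_y$. Its gates are $\max(u,v)$ and $\theta u+(1-\theta)v+c$, where $\theta\in[0,1]$ and $|c|\le6$.

**Proposition 1.** *Let a value network with $L$ nodes compute $W$, and let $\gamma\in(0,1)$ be rational. In polynomial time, one can build an environment with the given pattern such that*
$$J(x,\sigma)=\kappa\big(\ell_\sigma(x)-|x|^2\big),\qquad\kappa=\frac{\gamma^L}{6D(D+1)} .$$
*Here each $\ell_\sigma$ is affine, and $\max_\sigma\ell_\sigma=W$ on $\mathbb R^D$.*

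*Proof.* All unassigned probability goes to a visible absorbing state with reward zero. Class $o$ contains states $u_j$ for $j\in I_o$ and a state $w_o$. Its other states, if any, have reward zero.

State $u_j$ pays $6D$ for action $a_j$ and zero otherwise, so $V(u_j)=6Dx_j$. At $w_o$, for each $j\in I_o$, action $a_j$ pays $-3\gamma^L/d_o$, and every action other than $a_j$ moves to $u_j$ with probability $\gamma^{L-1}/(6Dd_o)$. The remaining actions pay zero. Thus
$$V(w_o)=-\frac{\gamma^L}{d_o}\sum_{j\in I_o}(x_j^2+2x_j).$$

Number the nodes $1,\dots,L$ so that gates follow their inputs and the output is last. Each node $i$ becomes a visible state:

- A leaf $q_y$ pays $-\gamma^i|y|^2$ and moves to each $u_j$ with probability $\gamma^{i-1}(2y_j+2)/(6D)$.
- An averaging gate with inputs $k,l$ pays $\gamma^ic$. It moves to $k$ with probability $\theta\gamma^{i-1-k}$ and to $l$ with probability $(1-\theta)\gamma^{i-1-l}$.
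- A maximum gate acts as an averaging gate with $c=0$. Action $0$ selects $\theta=1$, and the other actions select $\theta=0$.

A choice of $\sigma$ replaces each maximum by an average, so node $i$ computes an affine function $\ell_{i,\sigma}$. By induction, $V(i)=\gamma^i(\ell_{i,\sigma}(x)+2\sum_jx_j)$. Put $\ell_\sigma=\ell_{L,\sigma}$. All gates are monotone, so $\ell_\sigma\le W$. Equality holds at $x$ if every maximum gate selects its larger input there.

Give initial probability $1/(D+1)$ to node $L$ and $d_o/(D+1)$ to $w_o$. Finally, divide all rewards by $6D$. ∎

The next result searches an exponentially large grid with few gates.

**Proposition 2.** *Fix side lengths $b_j\le3$, integers $k_j\ge0$, and $\omega\in[0,2]$. Given nodes $u_e$ for $e\in\{\pm1\}^D$, adding $O(1+\sum_jk_j)$ gates yields a node $u$ with the following properties at every $x$.*

1. *$u\le\max_eu_e+\frac\omega4\sum_jb_j^2$.*
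2. *Let $B$ be any box with these side lengths, and let $Y$ be the grid that divides side $j$ into $2^{k_j}$ equal parts. If the $u_e$ are the values at the corners of $B$ of a function $\psi(y)=\mathrm{affine}(y)-\omega|y|^2$, then $u=\max_Y\psi$.*

*Proof.* First let $D=1$. Put $c=\omega b_1^2$ and
$$\ell(t)=(1-t)u_{-1}+tu_{1}+ct(1-t),\qquad t\in[0,1].$$
Let $E_k$ be the maximum of $\ell$ over multiples of $2^{-k}$, and $O_k$ its maximum over odd multiples of $2^{-k-1}$. Each of $E_0$ and $O_0$ is one gate. We claim that
$$E_{k+1}=\max(E_k,O_k),\qquad O_{k+1}=\tfrac12(E_k+O_k)+c\,4^{-k-2}.$$
The first identity is clear. For the second, use
$$\tfrac12\big(\ell(s)+\ell(t)\big)=\ell\big(\tfrac{s+t}2\big)-\tfrac c4(s-t)^2 .$$
If $s$ and $t$ belong to the grids of $E_k$ and $O_k$, then $|s-t|\ge2^{-k-1}$ and their midpoint belongs to the grid of $O_{k+1}$. Every point of the last grid is such a midpoint with $|s-t|=2^{-k-1}$. This proves the claim.

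Take $u=E_{k_1}$. Property 1 follows from $t(1-t)\le\frac14$. Property 2 holds because $\ell$ is $\psi$ after rescaling the interval.

For $D>1$, treat one coordinate at a time. Since $\psi$ is a sum of functions of one variable, maximizing over one coordinate leaves a function of the same form. ∎

A *lattice* is a product $\Lambda\subset[-1,2]^D$ of finite arithmetic progressions. Put
$$q_\Lambda(x)=\max_{z\in\Lambda}q_z(x)=|x|^2-\mathrm{dist}(x,\Lambda)^2 .$$
A progression is either a single point or a union of two progressions with $2^k+1$ terms. Hence Proposition 2, with $\psi(y)=q_y(x)$, computes $q_\Lambda$ with $O(1+\log|\Lambda|)$ nodes.

**Proposition 3.** *Let $\Lambda$ be a lattice of points $z=z_0+Tm$, where $T\le1$ and $m$ has $n$-bit nonnegative integer coordinates. Suppose a Boolean circuit of fan-in two and depth $d$ computes from $m$ the binary digits of a number $G(z)\in[0,1)$. There is $\delta_0=T^22^{-O(d+\log^2n)}\le1$ such that, for each rational $\delta\in(0,\delta_0]$, one can build in polynomial time a value network $W$ with*
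$$W\le q_\Lambda+\delta\quad\text{everywhere},\tag{5}$$
$$W(x)=q_z(x)+\delta G(z)\quad\text{if }z\in\Lambda,\ \|x-z\|_\infty\le T/4 .\tag{6}$$

*Proof.* Call the cube in (6) the *zone* of $z$. In this zone, $q_\Lambda=q_z\ge q_{z'}+T^2/2$ for every other $z'\in\Lambda$.

Say that a node *encodes* $b:\Lambda\to\{0,1\}$ with amplitude $\alpha$ if it is at most $q_\Lambda+\alpha$ everywhere and equals $q_\Lambda+\alpha b(z)$ in the zone of each $z$. Constant functions are encoded by $q_\Lambda$ and $q_\Lambda+\alpha$. Averaging with $q_\Lambda$ lowers the amplitude as desired.

Let $u,v$ encode two functions with amplitude $\alpha$. Then $\max(u,v)$ encodes their OR with amplitude $\alpha$, and
$$\max\big(\tfrac12(u+v)-\tfrac\alpha2,\ q_\Lambda\big)$$
encodes their AND with amplitude $\alpha/2$.

The points with $m_j\equiv i\pmod p$, if there are any, form a lattice $\Lambda'$. The node $\max(q_{\Lambda'}+T^2/2,\ q_\Lambda)$ encodes its indicator with amplitude $T^2/2$. The complement is an OR over the other residues. Build these nodes for all $j$, all $i$, and the first $n$ primes $p$.

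These bits determine $m$ by the Chinese remainder theorem. A circuit of polynomial size and depth $O(\log^2n)$ recovers each $m_j$: it adds $n$ precomputed numbers selected by the residues, and subtracts the appropriate one of at most $n$ multiples of the product of the primes.

Compose this with the given circuit and move all negations to the inputs by De Morgan's laws. Each digit of $G$ is then encoded with amplitude $T^22^{-O(d+\log^2n)}$. Lower all amplitudes to $\delta$. Let $W$ be the average that gives weight $2^{-i}$ to the $i$-th digit and the remaining weight to $q_\Lambda$. ∎

### B. Reproducing a smooth function

Proposition 3 controls values, but it creates a local maximum at every lattice point. Our main result removes these maxima and controls the gradient as well. Assume that:

- **A1:** $f:[0,1]^D\to\mathbb R$ satisfies $|f|\le1$ and $|\nabla f|\le1$, and $\nabla f$ is $1$-Lipschitz.
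- **A2:** $h=2^{-n}$, and a given Boolean circuit maps each $z\in Z:=h\mathbb Z^D\cap[0,1]^D$ to binary approximations $f_z$, $g_z$ of $f(z)$, $\nabla f(z)$ with errors at most $h^2$.

**Theorem 2 (Universality).** *There are constants $C,h_0>0$, depending only on $D$, with the following property. Assume **A1** and **A2** with $h\le h_0$, and let $\gamma\in(0,1)$ be rational. In polynomial time, one can build an environment with the given pattern and a rational $\lambda\in(0,1]$ such that every policy with $J(x,\sigma)\ge J^*(x)-\lambda^2h^2$ satisfies*
$$|J(x,\sigma)-\lambda f(x)|\le C\lambda h^2,\qquad|\nabla_xJ(x,\sigma)-\lambda\nabla f(x)|\le C\lambda h .$$

*Proof.* For $z\in Z$, define
$$\tau_z(y)=f_z+\langle g_z,y-z\rangle-|y-z|^2 .$$
On $[-1,2]^D$, both $|\tau_z|$ and $|\nabla\tau_z|$ are less than a power of two $C_0$ that depends only on $D$. For $x\in[0,1]^D$, Taylor's theorem gives
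$$f(x)-\tfrac32|x-z|^2-O(h^2)\le\tau_z(x)\le f(x)-\tfrac12|x-z|^2+O(h^2).\tag{7}$$

Let $r=Kh$, where the integer $K$ will depend only on $D$, and let $0<\delta\le h^4$. Let $Y_z$ be the grid in $z+[-r,r]^D$ with $2^k$ parts per side. Here $k$ is the least integer for which the spacing is at most $\delta h$. Define
$$U(x)=\max_{z\in Z,\ y\in Y_z}\big[\delta\tau_z(y)-|x-y|^2\big].$$

*Step 1: the maximizers.* Let $x\in[0,1]^D$ and $|x'-x|\le\delta h$, and let $(z,y)$ attain $U(x')$. Using the point of $Z$ nearest to $x$, and the point of its grid nearest to $x'$, we obtain
$$U(x')\ge\delta f(x)-O(\delta h^2).$$
It follows that $|x'-y|^2=\delta\tau_z(y)-U(x')=O(\delta)$, so $|x-y|=O(h^2)$. By (7),
$$U(x')\le\delta\tau_z(y)\le\delta\big(f(x)-\tfrac12|x-z|^2+O(h^2)\big).$$
Comparing the two bounds gives
$$|x-z|=O(h),\qquad U(x')=\delta f(x)+O(\delta h^2).\tag{8}$$

The constants so far do not depend on $K$, provided $r\le1$. Fix $K$ large enough that $|x'-z|<r$ and $|y-z|<r$. Then $y$ has both of its neighbors in $Y_z$ along each axis. Comparing the quadratic objective at $y$ with its values at these neighbors gives
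$$\delta\nabla\tau_z(y)-2(y-x')=O(\delta h).$$
Since $\nabla\tau_z(y)=g_z-2(y-z)=\nabla f(x)+O(h)$, we conclude that
$$2(y-x)=\delta\nabla f(x)+O(\delta h).\tag{9}$$

*Step 2: the network.* Put $T=4(D+3)r$, which is at most $1$ for small $h$. Split $Z$ into $(T/h)^D=O(1)$ lattices $\Lambda$ of step $T$.

For each $\Lambda$ and each $e\in\{\pm1\}^D$, apply Proposition 3 to the lattice $\Lambda+re$, with
$$G(z+re)=\frac{\tau_z(z+re)+C_0}{2C_0}$$
and with $2C_0\delta$ in place of $\delta$. Subtract $C_0\delta$ and call the resulting node $u_e$. The Boolean circuits for $G$ do not depend on $\delta$, so we can now fix an admissible $\delta$ with polynomially many bits.

Combine the nodes $u_e$ by Proposition 2, with $b_j=2r$, $k_j=k$ and $\omega=1+\delta$. Call the result $W_\Lambda$, and let $W=\max_\Lambda W_\Lambda$. For $x'$ as in Step 1 and each $\Lambda$, there are two cases.

Suppose that $\|x'-z\|_\infty\le(D+2)r$ for some $z\in\Lambda$. Then (6) applies to every $u_e$. These nodes are therefore the corner values of $\psi(y)=q_y(x')+\delta\tau_z(y)$, and
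$$W_\Lambda(x')=|x'|^2+\max_{y\in Y_z}\big[\delta\tau_z(y)-|x'-y|^2\big].$$

Otherwise, $x'$ is farther than $(D+1)r$ from every $\Lambda+re$. By (5) and property 1 of Proposition 2,
$$W_\Lambda(x')-|x'|^2\le-(D+1)^2r^2+C_0\delta+2Dr^2\le-h^2+C_0h^4 .$$
For small $h$, this is less than $U(x')$, which is $O(h^4)$.

By Step 1, the lattice containing a maximizing $z$ falls in the first case, with that $z$. Hence $W(x')=|x'|^2+U(x')$.

*Step 3: the policy gradient.* Apply Proposition 1 and put $\lambda=\kappa\delta$. Since $\kappa\le1$, the hypothesis on $(x,\sigma)$ implies $\ell_\sigma(x)\ge W(x)-\delta^2h^2$. The bound on $J$ now follows from (8).

Let $v$ be any unit vector, put $x'=x+\delta hv$, and let $(z,y)$ attain $U(x')$. The affine function $\ell=q_y+\delta\tau_z(y)$ has gradient $2y$. By Step 2,
$$\ell_\sigma(x')\le W(x')=\ell(x'),\qquad\ell_\sigma(x)\ge W(x)-\delta^2h^2\ge\ell(x)-\delta^2h^2 .$$
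Subtracting gives $\langle\nabla\ell_\sigma-2y,v\rangle\le\delta h$. Together with (9), this gives
$$\langle\nabla\ell_\sigma-2x-\delta\nabla f(x),\,v\rangle\le O(\delta h).$$
This holds for every $v$, and $\nabla_xJ=\kappa(\nabla\ell_\sigma-2x)$. ∎

**Remark 2.** PBRS changes $J$ by a constant. The look-ahead actor of AC-PBA adds $\phi$ back in order to estimate $\nabla J$. Theorem 2 therefore describes the objective of these methods for every choice of potential.

## VI. Limits of PBRS and PBA

### A. Optimal policies

**Theorem 3.**

1. *Assume SETH. For every pattern with $D\ge1$, every rational $\eta\in(0,1]$ and every $c>0$, no algorithm achieves the guarantee of Theorem 1 with exponent $D/2-c$.*
2. *With two actions and one aliased pair, finding an $\epsilon$-optimal policy of $M$ is NP-hard even when an optimal stochastic policy of the advised problem $M'$ and its Q-function are given. The advice may be taken to depend only on the class and the action.*

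*Proof.* Take a $k$-CNF formula on $Dn$ variables. Put $T=2^{-n}/(2D)$, and let $\Lambda$ consist of the points with coordinates $1/(4D)+Tm_j$, where $0\le m_j<2^n$. All zones lie in $X$.

Let $G(z)=\frac12$ if the bits of $m$ satisfy the formula, and $G(z)=0$ otherwise. For fixed $k$, this has a circuit of logarithmic depth. Apply Propositions 3 and 1 with
$$\delta=2^{-2n-O(\log^2n)}<T^2/64 .$$
In the zone of $z$, we have $J^*(x)=\kappa(\delta G(z)-|x-z|^2)$. Outside the zones, $J^*(x)\le\kappa(\delta-T^2/16)<0$. The optimum is thus $\kappa\delta/2$ if the formula is satisfiable, and $0$ otherwise. With $\epsilon=\kappa\delta/4$, evaluating an $\epsilon$-optimal policy decides satisfiability.

For part 1, choose $\gamma=1-1/L$, where $L$ is the size of the network. Then $H=L$ is polynomial in $n$, and $\kappa$ is bounded below by a positive constant. Multiply the rewards and $\epsilon$ by $\eta/H$. The advice $\phi=0$ is now $\eta$-accurate, and $\eta/\epsilon=2^{2n+o(n)}$. We may assume $c<D/2$. An algorithm with exponent $D/2-c$ would solve $k$-SAT in time $2^{(1-2c/D)Dn+o(n)}$ for every $k$, contradicting SETH.

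For part 2, use the unscaled environment with $D=1$. Let $\phi=\kappa T/2$ for action $1$ at both aliased states, and $\phi=0$ elsewhere. By (3), $J_{M'}=J-\kappa Tx/4$. For $z\in\Lambda$,
$$-(x-z)^2-\tfrac T4x=-\big(x-z+\tfrac T8\big)^2-\tfrac T4z+\tfrac{T^2}{64}.$$
The largest value occurs at $z=\frac14$ and $x=\frac14-\frac T8$, which lies in the zone of that $z$. Choosing another $z$, or leaving this zone, loses at least $T^2/64>\delta$.

By (5) and (6), the optimal $x$ in $M'$ is therefore $\frac14-\frac T8$ for every formula. The reduction can compute $(x,\sigma_x)$ and its Q-function itself and supply them as input. ∎

Part 2 proves the difficulty of recovery suggested in [1]. In contrast, Remark 1 recovers an optimal policy in polynomial time from the optimal Q-function of $M$ itself.

### B. Stationary policies

**Theorem 4.** *If $D\le1$, an $\epsilon$-stationary policy can be computed in time polynomial in the input length, and hence in $\log(1/\epsilon)$. For every pattern with $D\ge2$ and every fixed rational $\gamma\in(0,1)$, the problem is CLS-hard.*

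*Proof.* *Hardness.* Take an instance of Fact 1. Add $D-2$ unused variables and rescale it to a function $g$ on $B=[0,1/D]^D\subset X$ that obeys the bounds in **A1**. Define its Moreau envelope
$$\bar f(x)=\max_{y\in B}\big[g(y)-|x-y|^2\big].$$
The inner objective is $1$-strongly concave and has a $3$-Lipschitz gradient. Its maximizer $y(x)$ is $2$-Lipschitz, and projected gradient ascent computes it to $n$ bits in polynomial time. Moreover, $\nabla\bar f(x)=2(y(x)-x)$. Thus a constant multiple $f$ of $\bar f$ satisfies **A1** and **A2**.

Apply Theorem 2. Mix with weight $\beta=\lambda h/H^2$, and put $\epsilon=\beta\lambda^2h^2/(H|S|)$. Let $\pi=(x,\sigma)$ be $\epsilon$-stationary in the mixed environment.

Changing $\pi$ at one visible state in (2) shows that $A^\pi(s,a)\le\lambda^2h^2/H$ at all visible states. By (1), $J(x,\sigma)\ge J^*(x)-\lambda^2h^2$ in the unmixed environment. Changing only $x$, and using Theorem 2, now gives
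$$\langle\nabla f(x),x'-x\rangle\le O(h)\qquad\text{for all }x'\in X .$$
The choice $x'=y(x)$ yields $|y(x)-x|=O(\sqrt h)$. The optimality condition for $y=y(x)$ then gives
$$\langle\nabla g(y),y'-y\rangle\le O(\sqrt h)\qquad\text{for all }y'\in B .$$
The projection of $x$ onto $B$ is within $O(\sqrt h)$ of $y$, so it obeys the same bound. For a suitable $h$ with polynomially many bits, this solves the instance of Fact 1.

*Bisection.* The case $D=0$ is an ordinary MDP. For $D=1$ we use the following observation. Suppose $|\partial_t^2\Phi(t,\xi)|\le K$ for $t\in[0,1]$. Let $\xi_t$ maximize $\Phi(t,\cdot)$, and put $\chi(t)=\partial_t\Phi(t,\xi_t)$. For $t<t'$, add the inequalities $\Phi(t',\xi_{t'})\ge\Phi(t',\xi_t)$ and $\Phi(t,\xi_t)\ge\Phi(t,\xi_{t'})$. Taylor's theorem then gives
$$\chi(t)-\chi(t')\le K(t'-t).$$
Hence, if $\chi(0)\ge0\ge\chi(1)$, then $n$ bisection steps find $t$ with $|\chi(t)|\le K2^{-n}$.

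When $D=1$, there is one aliased class, and either $|A|=2$ or the class is a pair.

*Two actions.* Apply the observation to $\Phi=J(x,\sigma)$, with $\xi_x=\sigma_x$. Differentiating (4) with $\phi=0$ gives $K=O(H^3)$. Visible states contribute at most zero to (2), because $\sigma_x$ is greedy. If $\chi(0)<0$ or $\chi(1)>0$, that endpoint is stationary. Otherwise, bisection finds an $\epsilon$-stationary policy.

*A pair $\{s_1,s_2\}$.* Assume $\epsilon\le1$ and mix with weight $\beta=\epsilon/(8H^2)$. Let $\mu$ range over the polytope of discounted state-action occupancies of the fully observed MDP. For $t\in[0,1]$ and a large integer $N$, put
$$\mu_i=\mu(s_i,\cdot),\quad m=\mu_1+\mu_2,\quad w=\mu_1-tm,\quad\Phi(t,\mu)=\langle R,\mu\rangle-N|w|^2 .$$
Maximizing over $\mu$ is a convex quadratic program, which is solvable exactly in polynomial time [23].

With $\nu=2Nw$, we have $\partial_t\Phi=\langle\nu,m\rangle$. This is nonnegative at $t=0$ and nonpositive at $t=1$. Also $|\partial_t^2\Phi|\le2NH^2$ and $\|m\|_1\ge\beta/|S|$. Bisection therefore finds $t$ and a maximizer $\mu$ such that $x=m/\|m\|_1$ satisfies $|\langle\nu,x\rangle|\le1/N$. Let $\pi$ play $x$ on the pair and follow $\mu$ elsewhere.

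By first-order optimality, $\mu$ is optimal in the fully observed MDP with rewards
$$\tilde R(s_1,\cdot)=R(s_1,\cdot)-(1-t)\nu,\qquad\tilde R(s_2,\cdot)=R(s_2,\cdot)+t\nu,$$
and $\tilde R=R$ elsewhere. Its value there is $\tilde J_{\max}=\langle R,\mu\rangle-2N|w|^2$. The value functions of $\pi$ under $R$ and $\tilde R$ differ by at most $H/N$.

Since $\langle m,A^\pi(s_i,\cdot)\rangle=0$, equation (1) gives
$$|\langle R,\mu\rangle-J(\pi)|=|\langle w,\,A^\pi(s_1,\cdot)-A^\pi(s_2,\cdot)\rangle|\le4H\|w\|_1 .\tag{10}$$
Consequently,
$$0\le\tilde J_{\max}-\tilde J(\pi)\le4H\|w\|_1-2N|w|^2+H/N .$$

Write $O^*$ for bounds that hide a polynomial in $H$, $|S|$, $|A|$ and $1/\beta$. The last display shows that both $|w|$ and $\tilde J_{\max}-\tilde J(\pi)$ are $O^*(1/N)$. Every state has initial probability at least $\beta/|S|$, so every advantage of $\pi$ under $\tilde R$ is at most $O^*(1/N)$. The same bound therefore holds for $A^\pi$ at visible states. It also holds for
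$$tA^\pi(s_1,a)+(1-t)A^\pi(s_2,a),$$
because the terms in $\nu$ cancel.

Finally, apply (10) with the indicator of $s_i$ as the reward. This gives
$$\big(d^\pi(s_1),d^\pi(s_2)\big)=\|m\|_1\,(t,1-t)+O^*(1/N).$$
Thus (2) is at most $O^*(1/N)$ for every policy $\pi'$. An integer $N$ with polynomially many bits makes this at most $\epsilon/2$. Undoing the mixing adds at most $\epsilon/2$. ∎

**Remark 3.** The reductions use exponentially small $\epsilon$. For global optimization with polynomial $H$, Theorem 1 shows that inverse-polynomial accuracy is easy. The lower bounds rule out the $\log(1/\epsilon)$ running times that are available when all states are visible, under the respective complexity assumptions.

## VII. An Example

Theorem 2 also gives lower bounds that need no complexity assumption. Take two actions and two aliased pairs, so that $X=[0,1]^2$.

**Proposition 4.** *There are environments with this pattern, of size polynomial in $n$, and a nonempty open set of initial policies with the following property. Along any continuous path on which $J$ does not decrease, $x_2$ passes from below $0.4$ to above $0.6$ at least $\Omega(2^n)$ times before half of the initial optimality gap is closed.*

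*Proof.* For a small absolute constant $c>0$, the function
$$f(x)=c\,4^{-n}\Big[\frac{x_1}{100}-\Big(x_2-\frac12-\frac14\sin(2^nx_1)\Big)^2\Big]$$
satisfies **A1** and is efficiently computable. Apply Theorem 2 with $Ch^2\le c\,4^{-n}/1000$, and measure values in units of $\lambda c\,4^{-n}$. Then $J^*$ is within $0.001$ of the bracket, and the optimum is at least $0.009$.

Start from any policy with $x_1<\frac18$ and $J>-0.002$. This set is open, and it contains $(x,\sigma_x)$ for $x=(0,\frac12)$. Along the path, the bracket is at least $-0.003$, so
$$\big|x_2-\tfrac12-\tfrac14\sin(2^nx_1)\big|<0.12 .$$
Closing half of the gap requires $J\ge0.0035$, and hence $x_1\ge\frac14$. The path must therefore cross $\Omega(2^n)$ periods of the sine. ∎

This applies to exact policy gradient flow and natural policy gradient flow in any parametrization, and to any shaping scheme that leaves the gradient unbiased.

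## VIII. Conclusion

This paper classified stochastic policy optimization with a fixed pattern of indistinguishable states. Such environments can reproduce any efficiently computable smooth landscape in $D$ variables. Advice of accuracy $\eta$ reduces the cost of global optimization to $(\eta/\epsilon)^{D/2}$, and this exponent cannot be lowered under SETH. Stationary policies are computable in polynomial time for $D\le1$ and are CLS-hard for $D\ge2$.

Our results concern memoryless policies and a known model. The hard environments also contain rarely visited states. It remains open whether stationary policies are hard to compute for fixed $D\ge2$ when the initial distribution is uniform and $H$ is polynomial.
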